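# When Are Denoising Auto-Encoders Consistent Generative Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoising auto-encoder defines a Markov chain that alternates corruption and reconstruction. Bengio, Yao, Alain and Vincent stated that the stationary law of this chain converges to the data distribution whenever the denoiser is consistent and the chain is ergodic. However, that statement gives no rate, assumes a property of the learned chain, and can fail on continuous spaces. We determine exactly when it holds, on arbitrary standard Borel spaces. The answer involves two numbers that do not depend on the learned model: a spectral gap $\gamma$ and an escape probability $\beta$. Consistency holds if and only if both are positive. In that case ergodicity is automatic, and the largest Kullback–Leibler error compatible with an excess denoising loss $\epsilon$ is $(1+o(1))\,\epsilon/\min(\gamma,\beta)$. A non-asymptotic version gives the exact exponential accuracy needed for high-dimensional product models, and extends to walkback training.

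## 1 Introduction

A denoising auto-encoder (DAE) learns the conditional law of a clean example given a corrupted copy. To generate data, one corrupts and reconstructs repeatedly. Training controls the error of one reconstruction, averaged over corrupted data. The chain, on the other hand, runs forever and may visit places that the data never reach. When does a small denoising error force the stationary law to be close to the data, and how close?

The first answer is Theorem 1 of Bengio et al. (2013): a consistent denoiser with an ergodic chain gives a consistent stationary law. Its argument is about matrices, and Alain et al. (2016) made it quantitative with Schweitzer's perturbation bound for finite chains. On general spaces, the standard perturbation bounds need the error to be small at every state (Mitrophanov, 2005), or small relative to a Lyapunov function of the perturbed chain (Rudolf and Schweizer, 2018). The denoising loss provides neither. Xu (2026) works with averaged errors and obtains finite-horizon bounds under a coverage assumption. Gaitonde and Mossel (2025) study how to recover a stationary law algorithmically from a corrupted transition matrix.

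A second line of work starts from the loss. Koehler et al. (2023) and Li et al. (2024) bound the error of score matching and pseudo-likelihood by assuming a functional inequality for the fitted models. They also relate parametric efficiency to a Poincaré constant. Without such assumptions, local losses can miss isolated components (Wenliang and Kanagawa, 2020). Closest to our work, Takabatake and Akaho (2026) show that in a finite dependency network, the conditionals of the stationary law fit the data at least as well as the learned conditionals. They deduce consistency for strictly positive data distributions.

We give here a necessary and sufficient condition for consistency, together with the optimal rate and its exact leading constant. No assumption is made on the denoiser beyond its average accuracy. The ergodicity hypothesis of Bengio et al. becomes a conclusion.

The basic idea is that the stationary law can go wrong in two ways. It can tilt the data distribution slightly over a large region, at a cost in loss governed by the spectral gap. Or it can pile up mass where the data are rare, at a cost governed by the probability that the corruption returns to familiar territory. We show that no combination of errors is cheaper, to first order, than the cheaper of these two. Our starting point is the inequality of Takabatake and Akaho, extended to general spaces. The role of the gap in small perturbations on finite alphabets is classical (see Makur and Zheng, 2015). What we add is the second constant, the proof that the two together give the exact answer, and bounds that need no prior closeness of the stationary law to the data.

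## 2 Characterizing Consistent Denoising Auto-Encoders

### 2.1 Definitions and Training Error

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. Here $\mathcal X$ is the set of values the model may output. The data law $P$ on $\mathcal X$ is assumed not to be a point mass. The corruption is a Markov kernel $C$ from $\mathcal X$ to $\mathcal Y$.

Let $X\sim P$ and $Y\sim C_X$. We write $\mu$ for their joint law, $E$ for expectation under $\mu$, $M=PC$ for the law of $Y$, and $P_y$ for the law of $X$ given $Y=y$. We write $c_x(y)$ for a jointly measurable density of the absolutely continuous part of $C_x$ with respect to $M$. The variation norm is $\|\cdot\|$, and $\mathrm{TV}(\nu,\nu')=\frac12\|\nu-\nu'\|$.

A *denoiser* is any Markov kernel $Q$ from $\mathcal Y$ to $\mathcal X$. Its excess log-loss and its average error are
$$\varepsilon(Q)=\int \mathrm{KL}(P_y\|Q_y)\,M(dy),\qquad \Delta(Q)=\int \mathrm{TV}(P_y,Q_y)\,M(dy).$$
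DAE training aims to minimize $\varepsilon$, and Pinsker's inequality gives $\Delta\le\sqrt{\varepsilon/2}$. Our bounds are deterministic, so they apply to every realization of a trained denoiser.

The **spectral gap** is
$$\gamma=\inf\{E\,\mathrm{Var}(f(X)\mid Y):\ \mathrm{Var}f(X)=1\}\in[0,1].$$
Thus, for all $f\in L^2(P)$ and all measurable $g$,
$$\gamma\,\mathrm{Var}f(X)\le E(f(X)-g(Y))^2. \tag{1}$$

The **escape probability** is $\beta=\lim_{s\downarrow0}\beta(s)$, where
$$\beta(s)=\inf\{C_x(A^c):\ x\in\mathcal X,\ M(A)\le s\}.$$
It measures the chance that one corruption, applied to the worst input, avoids a set that is rarely seen in training.

We also use the **overlap**
$$\alpha=1-\sup_x\mathrm{TV}(C_x,M)=\inf_{x,A}\{M(A)+C_x(A^c)\}.$$
The definitions give
$$\beta(s)\ge\alpha-s,\qquad \alpha\ge\min\{s,\beta(s)\}. \tag{2}$$
So $\beta>0$ if and only if $\alpha>0$. This is a condition of Doeblin's type, placed on the corruption.

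Call $(P,C)$ *decomposable* if $1_S(X)=1_A(Y)$ almost surely for some sets $S,A$ with $0<P(S)<1$. This implies $\gamma=0$.

**Lemma 1.** *If $\alpha>0$ and $\gamma=0$, then $(P,C)$ is decomposable.*

*Proof.* Take $f_n$ with mean 0 and variance 1 such that $g_n=E[f_n(X)\mid Y]$ satisfies $E(f_n(X)-g_n(Y))^2\to0$. Put $k(x,y)=\min\{1,c_x(y)\}$ and $o(x)=\int k(x,y)M(dy)\ge\alpha$. By Cauchy–Schwarz,
$$\Big|o(x)f_n(x)-\int k(x,y)g_n(y)M(dy)\Big|^2\le\int(f_n(x)-g_n(y))^2\,C_x(dy),$$
and the right side tends to 0 in $L^1(P)$. The bounded kernel $k$ defines a compact operator from $L^2(M)$ to $L^2(P)$, and $\|g_n\|_2\le1$. Hence a subsequence of $f_n$ converges in $L^2(P)$. Its limit $f$ has variance 1 and satisfies $f(X)=E[f(X)\mid Y]$. A suitable set $\{f>t\}$ gives a decomposition. ∎

### 2.2 Sampling and Stationary Laws

The sampling chain has kernel $T_Q=CQ$. We first compute how much loss a denoiser must incur to make a given law $\pi$ stationary.

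Write $\pi=uP+\sigma$ with $\sigma$ singular to $P$. Let $v$ and $w$ be the densities of the absolutely continuous parts of $\pi C$ and $\sigma C$ with respect to $M$. Then $v=E[u(X)\mid Y]+w$.

If $P\ll\pi$, then $\ell=\log u(X)$ and $\ell'=\log v(Y)$ are almost surely finite. Put $\phi(t)=e^t-1-t$. Since $E[u/v]=1-E[w/v]$, we may define
$$J(\pi)=E[\ell'-\ell]=E\phi(\ell-\ell')+E[w/v]\in[0,\infty]. \tag{3}$$
Let $Q^\pi$ be the posterior kernel for the prior $\pi$ and the channel $C$. Part (b) below is the general-space form of the inequality of Takabatake and Akaho (2026).

**Proposition 1.**

*(a) If $P\ll\pi$, then $\pi$ is stationary for $T_{Q^\pi}$ and $\varepsilon(Q^\pi)=J(\pi)$. For $0<t<1$, the denoiser $(1-t)Q^\pi+t\pi$ has excess loss at most $J(\pi)-\log(1-t)$, and its chain is uniformly ergodic with stationary law $\pi$.*

*(b) Suppose that $(P,C)$ is indecomposable, $\varepsilon(Q)<\infty$, $\pi T_Q=\pi$, and $\pi C$ is not singular to $M$. Then $P\ll\pi$ and $J(\pi)\le\varepsilon(Q)$.*

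The last hypothesis of (b) is automatic when $\alpha>0$.

*Proof.* (a) Stationarity follows from $\pi(dx)C_x(dy)=\pi C(dy)Q^\pi_y(dx)$. With respect to this joint law, $\mu$ has density $dP/d\pi$ and $M(dy)Q^\pi_y(dx)$ has density $dM/d(\pi C)$. These equal $1/u$ and $1/v$ almost surely under $\mu$, so $\varepsilon(Q^\pi)=E\log(v/u)$. The mixed denoiser dominates $(1-t)Q^\pi$, which gives the loss bound. Its chain preserves $\pi$, and each of its transitions dominates $t\pi$, which gives uniform ergodicity.

(b) Let $Z$ be the set $\{u=0\}$ with a $P$-null carrier of $\sigma$ removed. Then
$$0=\pi(Z)\ge\int Q_y(Z)\,v(y)\,M(dy).$$
Since $P_y\ll Q_y$ for almost every $y$, we get $P_y(Z)=0$ almost everywhere on $\{v>0\}$. On $\{v=0\}$ we have $E[u\mid Y]=0$, so $P_y(Z)=1$. Thus $1_Z(X)=1\{v(Y)=0\}$ almost surely. As $M(v=0)<1$, indecomposability forces $P(Z)=0$. Hence $P\ll\pi$.

Let $r$ be the density of the absolutely continuous part of $M(dy)Q_y(dx)$ with respect to $\mu$, so that $\varepsilon(Q)=-E\log r$. The measure $\pi C(dy)Q_y(dx)$ dominates $vr\mu$ and has $x$-marginal $\pi$. Therefore $E[vr\mid X]\le u$, and $E[vr/u]\le1$. Now write
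$$-\log r=\log(v/u)+\big(-\log(vr/u)\big).$$
Both terms have integrable negative parts. The first has expectation $J(\pi)$, and the second has nonnegative expectation by Jensen's inequality. ∎

The simplest spurious mode is the *trap* $\pi_{x,a}=(P+a\delta_x)/(1+a)$, with $a>0$. For any set $A$ with $M(A)\le s$,
$$J(\pi_{x,a})\le a\,C_x(A^c)+s\log(1+a/s),\qquad P(\{x\})\,C_x(A)\le s. \tag{4}$$
Indeed, $u\ge1/(1+a)$ and $v=(1+ac_x)/(1+a)$, so $J\le E\log(1+ac_x(Y))$. Use $\log(1+z)\le z$ on $A^c$ and Jensen's inequality on $A$, noting that $s\log(1+a/s)$ increases with $s$. The second bound holds because $M\ge P(\{x\})C_x$.

### 2.3 Consistency

Define the worst-case error at excess loss $\epsilon$ by
$$W(\epsilon)=\sup\{\mathrm{KL}(P\|\pi):\ \varepsilon(Q)\le\epsilon,\ \pi T_Q=\pi\}.$$

**Theorem 1.** *Suppose that $\min(\gamma,\beta)>0$, and let $m=1+\lceil\gamma^{-1}\log(4/\sqrt\alpha)\rceil$.*

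*(i) If $\Delta(Q)\le\alpha/(8m)$, then $T_Q$ has a unique stationary law $\pi$, and*
$$\sup_x\mathrm{TV}(T_Q^t(x,\cdot),\pi)\le(1-\alpha/2)^{\lfloor t/m\rfloor},\qquad \mathrm{TV}(P,\pi)\le\frac{2m}{\alpha}\,\Delta(Q).$$

*(ii) If $\varepsilon(Q)\le\epsilon$ and $\beta(24\epsilon/\gamma)>0$, then every stationary law $\pi$ of $T_Q$ satisfies*
$$\mathrm{KL}(P\|\pi)\le\frac{14\,\epsilon}{\gamma}+\frac{11\,\epsilon}{\beta(24\epsilon/\gamma)}.$$
*In particular, $W(\epsilon)\le(14/\gamma+22/\alpha)\,\epsilon$ whenever $\epsilon\le\gamma\alpha/48$.*

*(iii) The optimal constant is*
$$\lim_{\epsilon\downarrow0}\frac{W(\epsilon)}{\epsilon}=\frac1{\min(\gamma,\beta)}.$$

*Suppose instead that $\min(\gamma,\beta)=0$.*

*(iv) There are denoisers $Q_n$ with $\varepsilon(Q_n)\to0$ whose chains are each uniformly ergodic, but whose stationary laws do not converge to $P$. They do not even converge weakly to $P$, for any compatible Polish topology.*

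*Proof.* **Part (i).** Write $T=T_Q$, and let $\mathcal T$ be the kernel of the chain that uses the true posterior. If a measure $\nu$ satisfies $0\le\nu\le P$, then $\nu C\le M$. Hence $\nu\mathcal T\le P$ and $\|\nu T-\nu\mathcal T\|\le2\Delta(Q)$.

For each $x$, choose a measure $\xi_x$ of mass $\alpha$ dominated by both $C_x$ and $M$. Put
$$\nu_x=\int P_y\,\xi_x(dy)\le P,\qquad \zeta_x=\xi_xQT^{m-1}\le T^m(x,\cdot).$$
We have $\|\xi_xQ-\nu_x\|\le2\Delta(Q)$. Replacing the remaining transitions one at a time gives
$$\|\zeta_x-\nu_x\mathcal T^{m-1}\|\le2m\Delta(Q)\le\alpha/4.$$

On densities, $\mathcal T$ acts by $h\mapsto E[E[h\mid Y]\mid X]$. This operator is self-adjoint and positive semidefinite, with norm $1-\gamma$ on mean-zero functions. The density of $\nu_x$ lies in $[0,1]$ and has mean $\alpha$, so its variance is at most $\alpha$. Therefore
$$\|\nu_x\mathcal T^{m-1}-\alpha P\|\le(1-\gamma)^{m-1}\sqrt\alpha\le\alpha/4.$$

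It follows that $\|\zeta_x-\zeta_{x'}\|\le\alpha$ for all $x,x'$, and so
$$\mathrm{TV}(T^m(x,\cdot),T^m(x',\cdot))\le(1-\alpha)+\alpha/2.$$
Thus $T^m$ contracts total variation by the factor $1-\alpha/2$. This gives existence, uniqueness and the mixing bound. Finally,
$$\mathrm{TV}(P,\pi)\le\mathrm{TV}(P,PT^m)+\mathrm{TV}(PT^m,\pi T^m)\le m\Delta(Q)+(1-\alpha/2)\,\mathrm{TV}(P,\pi).$$

**Part (ii).** Proposition 1(b) gives $P\ll\pi$ and $J(\pi)\le\epsilon$. We first show that $\pi$ is nearly proportional to $P$ on most of the space, and then bound the remaining mass.

Let $\Phi(t)=\min(t^2,|t|)$. We use the inequalities
$$\phi\ge\Phi/e\ \text{ on }\mathbb R,\qquad \phi\le2.2\,\Phi\ \text{ on }(-\infty,2],\qquad e^{-|t|}\frac{t^2}2\le\phi(t)\le e^{|t|}\frac{t^2}2. \tag{5}$$
They follow because $\phi(t)/t^2=\int_0^1(1-s)e^{st}ds$ increases with $t$, and $\phi(t)/|t|$ increases with $|t|$ on each half-line.

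Let $F(t)=\mathrm{sign}(t)\sqrt{\Phi(t)}$. Its derivative is even, at most 1, and nonincreasing in $|t|$. Hence
$$(F(s)-F(t))^2\le4\Phi((s-t)/2)\le2\Phi(s-t).$$
For $b\in\mathbb R$, put $f=F(\ell-b)$ and $g=F(\ell'-b)$. By (3) and (5), $E(f-g)^2\le2e\epsilon\le6\epsilon$.

By (1), applied after clipping both $f$ and $g$, the clipped versions of $f$ have variance at most $6\epsilon/\gamma$. Fatou's lemma, applied to the squared difference of two independent copies, then shows that $f\in L^2(P)$. The map $b\mapsto Ef$ is continuous and takes both signs, so we can choose $b$ with $Ef=0$. Then (1) and the triangle inequality give
$$E\Phi(\ell-b)=Ef^2\le6\epsilon/\gamma,\qquad E\Phi(\ell'-b)=Eg^2\le24\epsilon/\gamma. \tag{6}$$

Define the set $B=\{\ell-b>2\}\subset\mathcal X$ and the measure $\nu=e^{-b}(u1_BP+\sigma)$. Since $-b\le e^{-b}-1$ and $Eu+\|\sigma\|=1$,
$$\mathrm{KL}(P\|\pi)=-b-E[\ell-b]\le E\phi(\ell-b)+e^{-b}\|\sigma\|\le\frac{14\epsilon}\gamma+\|\nu\|. \tag{7}$$
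The last step uses (5) and (6) off $B$, and $\phi(t)\le e^t$ on $B$.

Let $A\subset\mathcal Y$ be the union of $\{\ell'-b>1\}$ and an $M$-null carrier of the singular part of $\sigma C$. By (6), $M(A)\le24\epsilon/\gamma$. Suppose that $Y\notin A$. Then $w/v\ge e^{-b}w/e$. If also $X\in B$, then $\ell-\ell'\ge\ell-b-1>1$. As $\phi(t)\ge(1-2/e)e^t$ for $t\ge1$, this gives $\phi(\ell-\ell')\ge e^{-b}u/11$. Substituting both estimates in (3),
$$\epsilon\ge\frac1{11}(\nu C)(A^c)\ge\frac1{11}\,\beta(24\epsilon/\gamma)\,\|\nu\|.$$
With (7), this proves the bound. The special case follows from (2).

**Part (iii), upper bound.** Let $\pi T_Q=\pi$ with $\varepsilon(Q)\le\epsilon$, and let $D=\mathrm{KL}(P\|\pi)$. By (ii), $D\to0$ as $\epsilon\to0$, uniformly in $Q$ and $\pi$. We may assume $0<D<\infty$. We have
$$D=-E\ell=E\phi(\ell)+\|\sigma\|,\qquad E\phi(\ell')\le\mathrm{KL}(M\|\pi C)\le D.$$

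Fix an integer $N>8$, and put $\eta=1/N$ and $K=e\eta^{-2N}$. The $N$ events $\{\eta^{j+1}<|\ell|\le\eta^j\}$, $0\le j<N$, are disjoint. So for some $\tau\in\{1,\eta,\dots,\eta^{N-1}\}$,
$$E[\phi(\ell);\ \eta\tau<|\ell|\le\tau]\le\eta D. \tag{8}$$
This scale separates the small deviations of $\ell$ from the large ones. Now let $f$ and $g$ denote $\ell$ and $\ell'$ clipped to $[-\eta\tau,\eta\tau]$. We claim that, pointwise,
$$\phi(\ell-\ell')\ge(1-2\eta)\frac{(f-g)^2}2+(1-8\eta)\,\phi(\ell)\,1\{|\ell|>\tau,\ |\ell'|\le\eta\tau\}. \tag{9}$$

Suppose the indicator is 0. The number $f-g$ lies between 0 and $\ell-\ell'$, so $\phi(\ell-\ell')\ge\phi(f-g)$. Since $|f-g|\le2\eta$, (9) follows from (5).

Suppose the indicator is 1. Every $z$ between $\ell$ and $\ell-\ell'$ has $|z|\ge\tau/2$, so by (5),
$$|(\log\phi)'(z)|\le1+\frac{|z|}{\phi(z)}\le1+\frac{2e}\tau\le\frac7\tau.$$
Hence $\phi(\ell-\ell')\ge(1-7\eta)\phi(\ell)$. Also $(f-g)^2/2\le2\eta^2\tau^2\le\eta\,\phi(\ell)$, because $\phi(\ell)\ge\tau^2/e$. This proves (9).

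We next take expectations. For the first term of (9), (5) gives $|\ell-f|\le K\phi(\ell)$, so $|Ef|\le(K+1)D$. By (1) and (5),
$$\tfrac12E(f-g)^2\ge\gamma(1-\eta)\,E[\phi(\ell);\ |\ell|\le\eta\tau]-(K+1)^2D^2.$$

For the second term, let $A$ be the union of $\{|\ell'|>\eta\tau\}$ and an $M$-null carrier of the singular part of $\sigma C$. By (5) and Markov's inequality, $M(A)\le KD$. Therefore
$$E[\phi(\ell);\ |\ell|>\tau,\ Y\notin A]\ge\beta(KD)\,E[\phi(\ell);\ |\ell|>\tau].$$
Since $v\le e^\eta$ off $A$, we also have
$$E[w/v]\ge e^{-\eta}(\sigma C)(A^c)\ge(1-\eta)\,\beta(KD)\,\|\sigma\|.$$

Combining these three estimates with (3), (8) and (9),
$$\epsilon\ge J(\pi)\ge(1-8\eta)(1-\eta)\min\{\gamma,\beta(KD)\}\,D-(K+1)^2D^2.$$
Let $\epsilon\to0$ and then $N\to\infty$. This gives $\limsup W(\epsilon)/\epsilon\le1/\min(\gamma,\beta)$.

**Part (iii), lower bound.** By Proposition 1(a), $W(\epsilon)\ge\mathrm{KL}(P\|\pi)$ whenever $J(\pi)\le\epsilon$. Take a bounded $f$ with mean 0 and variance 1, and let $\pi=(1+tf)P$. As $t\to0$,
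$$\mathrm{KL}(P\|\pi)=\frac{t^2}2+O(t^3),\qquad J(\pi)=\frac{t^2}2\,E\,\mathrm{Var}(f\mid Y)+O(t^3).$$
Bounded functions are dense in $L^2(P)$, so $\liminf W(\epsilon)/\epsilon\ge1/\gamma$. This suffices if $\beta=1$.

If $\beta<1$, choose $x_j,A_j$ with $M(A_j)\to0$ and $C_{x_j}(A_j^c)\to\beta$. By (4), $p_j=P(\{x_j\})\to0$, and $\limsup_jJ(\pi_{x_j,a})\le a\beta$ for each fixed $a$. Meanwhile
$$\mathrm{KL}(P\|\pi_{x_j,a})=\log(1+a)-p_j\log(1+a/p_j)\to\log(1+a),$$
where the subtracted term is 0 if $p_j=0$. Letting $a\uparrow\epsilon/\beta$ gives $W(\epsilon)\ge\log(1+\epsilon/\beta)$, which completes (iii).

**Part (iv).** If $\beta=0$, the same construction gives points $x_n$ with $J(\pi_{x_n,n})\le1/n$. Put $\pi_n=\pi_{x_n,n}$. Then $\mathrm{TV}(\pi_n,\delta_{x_n})\to0$. A weak limit of point masses is a point mass, so $\pi_n$ does not converge to $P$.

If $\beta>0$ and $\gamma=0$, Lemma 1 gives a decomposition $1_S(X)=1_A(Y)$. For every $n$, let $\pi_n$ be proportional to $(1+1_S)P$. Then $u(X)=v(Y)$ almost surely, so $J(\pi_n)=0$, while $\pi_n$ is a fixed law different from $P$.

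In both cases, Proposition 1(a) with $t=1/(n+1)$ supplies the denoisers. ∎

The criterion can be checked without computing a spectral gap.

**Corollary 1.** *The following are equivalent.*

1. *For every sequence of denoisers with $\varepsilon(Q_n)\to0$ and ergodic chains, the stationary laws converge to $P$ in total variation.*
2. *For every sequence with $\Delta(Q_n)\to0$, the chains are eventually uniformly ergodic and their stationary laws converge to $P$ in total variation.*
3. *$(P,C)$ is indecomposable and $\sup_x\mathrm{TV}(C_x,M)<1$.*

*These hold, with $W(\epsilon)\sim\epsilon/\gamma$, if $(P,C)$ is indecomposable, $\mathcal X$ is compact metric, $x\mapsto C_x$ is continuous in total variation, and $C_x\ll M$ for all $x$.*

*Proof.* By (2) and Lemma 1, statement 3 is equivalent to $\min(\gamma,\beta)>0$. Then 3 implies 2 by Theorem 1(i), 2 implies 1 by Pinsker's inequality, and 1 implies 3 by Theorem 1(iv).

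For the last claim, fix $\zeta>0$ and choose finitely many $x_i$ such that every $C_x$ is within total variation $\zeta$ of some $C_{x_i}$. For small $s$, $M(A)\le s$ implies $C_{x_i}(A)\le\zeta$ for all $i$. So $\beta(s)\ge1-2\zeta$, and $\beta=1$. ∎

### 2.4 Locality of the Corruption and Dimension

Local corruption is attractive because it makes the posterior simple. But it also makes the overlap $\alpha$ small. The next result measures the accuracy that this demands of the denoiser.

**Corollary 2.** *Consider a sequence of problems, indexed by $d$, with $\gamma_d>0$ and $0<\alpha_d\to0$.*

*(a) If $\epsilon_d=o(\gamma_d\alpha_d)$, then $W_d(\epsilon_d)\to0$.*

*(b) For large $d$, there are denoisers with excess loss at most $7\alpha_d\log(1/\alpha_d)$ and uniformly ergodic chains, such that $\mathrm{TV}(P_d,\pi_d)\to1$.*

*(c) Let the $d$-th problem be $(P^{\otimes d},C^{\otimes d})$, where the alphabets are finite and $C$ has positive entries and at least two distinct rows. Put*
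$$\chi=\max_x\chi_x,\qquad \chi_x=-\min_{0\le t\le1}\log\sum_yC_x(y)^tM(y)^{1-t}.$$
*Then excess loss $e^{-cd}$ forces $\mathrm{KL}(P^{\otimes d}\|\pi_d)\to0$ if $c>\chi$, and permits $\mathrm{TV}(P^{\otimes d},\pi_d)\to1$ if $c<\chi$.*

*Proof.* Part (a) follows from Theorem 1(ii).

For (b), drop the index and choose $x,A$ with $M(A)+C_x(A^c)\le2\alpha$. Take $a=\log(1/\alpha)$. For $\alpha\le1/2$, (4) gives $J(\pi_{x,a})\le6\alpha\log(1/\alpha)$. Also $P(\{x\})\le M(A)+C_x(A^c)\le2\alpha$, whereas $\pi_{x,a}(\{x\})\to1$. Apply Proposition 1(a) with small $t$.

For (c), $1-\gamma$ is the squared maximal correlation of $X$ and $Y$, which is unchanged by taking independent copies (Witsenhausen, 1975). So $\gamma_d=\gamma_1>0$. The theorem of Chernoff (1952) states that
$$1-\mathrm{TV}(C_x^{\otimes n},M^{\otimes n})=e^{-n\chi_x+o(n)}.$$
Constant input strings therefore give $\alpha_d\le e^{-d\chi+o(d)}$. For a general string, group the coordinates by letter. The quantity $1-\mathrm{TV}$ is supermultiplicative over products, since $\min(ab,a'b')\ge\min(a,a')\min(b,b')$. This gives $\alpha_d\ge e^{-d\chi-o(d)}$. Now apply (a) and (b). ∎

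The product $\gamma\alpha$ in (a), and in the range of Theorem 1(ii), cannot in general be improved by more than a logarithm. Let $\mathcal X=\{0,1\}$ and $P(1)=a$. Erase the input 1 with probability $a$, and the input 0 with probability $a^2/(1-a)$. For small $a$, direct calculation gives $\gamma=a/(2-2a)$ and $\alpha=a(1+a)$. The uniform law $\pi$ has $J(\pi)=a^2\log\frac1{4a(1-a)}$, yet $\mathrm{KL}(P\|\pi)\to\log2$ as $a\to0$.

## 3 Isolating the Spurious Modes, with and without Walkback

Additive noise on $\mathcal X=\mathbb R^d$ always has $\beta=0$: take for $A$ a large ball around a distant point $x$. We now show that the only thing that can then go wrong, under mild conditions, is extra mass where the data are rare.

**Proposition 2.**

*(a) Let $\gamma>0$ and $\varepsilon(Q)\le\epsilon\le\gamma/6$. Let $\pi T_Q=\pi$, with $\pi C$ not singular to $M$. Then there is a set $G$ such that*
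$$P(G)\ge1-3\epsilon/\gamma,\qquad \mathrm{KL}\big(P(\cdot\mid G)\,\|\,\pi(\cdot\mid G)\big)\le28\epsilon/\gamma.$$

*(b) Let $C$ add noise with a positive density on $\mathbb R^d$, with no further assumption on $P$. Let $\varepsilon(Q_n)\to0$ and $\pi_nT_{Q_n}=\pi_n$. For every sufficiently large closed ball $V$ about the origin,*
$$\mathrm{KL}\big(P(\cdot\mid V)\,\|\,\pi_n(\cdot\mid V)\big)=O(\varepsilon(Q_n)).$$
*Consequently, $\pi_n\to P$ in total variation if and only if $(\pi_n)$ is tight.*

*Proof.* (a) The derivation of (6) used only $\gamma>0$ and Proposition 1(b). Let $G$ be $B^c$ with a $P$-null carrier of $\sigma$ removed. By (6), $P(B)\le3\epsilon/\gamma\le1/2$. Using $\log z\le z-1$ on the normalizing constant, as in (7),
$$P(G)\,\mathrm{KL}\big(P(\cdot\mid G)\,\|\,\pi(\cdot\mid G)\big)\le E[\phi(\ell-b);\ X\in G]\le14\epsilon/\gamma.$$

(b) Here $\mu$ is equivalent to $P\otimes M$, so $(P,C)$ is indecomposable. Also, $\pi_nC$ is equivalent to $M$. Proposition 1 therefore gives $\varepsilon(Q^{\pi_n})\le\varepsilon(Q_n)$ for large $n$. By the chain rule,
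$$\mathrm{KL}(P_y\|Q^{\pi_n}_y)\ge P_y(V)\,\mathrm{KL}\big(P_y(\cdot\mid V)\,\|\,Q^{\pi_n}_y(\cdot\mid V)\big).$$

Consider the restricted problem with space $V$ and data law $P(\cdot\mid V)$, which is not a point mass when $V$ is large. Its corrupted law is $P_y(V)M(dy)/P(V)$. Integrating the last display shows that the posterior denoiser of $\pi_n(\cdot\mid V)$ has excess loss at most $\varepsilon(Q_n)/P(V)$ in this problem. Translation is continuous in $L^1$, so the compact case of Corollary 1 applies and gives the rate.

Finally,
$$\mathrm{TV}(P,\pi_n)\le P(V^c)+\pi_n(V^c)+\mathrm{TV}\big(P(\cdot\mid V),\pi_n(\cdot\mid V)\big).$$
So tightness implies convergence. The converse is immediate. ∎

Bengio et al. (2013) introduced *walkback* training to suppress spurious modes. It trains $Q$ against the corruption $\tilde C=\sum_{k\ge0}q_kT_Q^kC$, where $(q_k)$ is the law of a random walk length, and then samples with $T_Q$. Let $\tilde\varepsilon(Q)$ and $\tilde\Delta(Q)$ be the errors of $Q$ under its own walkback corruption. Their guarantee assumes that training converges to a fixed point. Part (a) below removes that assumption. Part (b) shows that a small average error under walkback still does not exclude distant traps.

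**Proposition 3.**

*(a) If $\min(\gamma,\beta)>0$ and $\tilde\varepsilon(Q)\le\gamma\alpha/48$, then every stationary law $\pi$ of $T_Q$ satisfies $\mathrm{KL}(P\|\pi)\le(14/\gamma+22/\alpha)\,\tilde\varepsilon(Q)$.*

*(b) Let $C$ be additive noise on $\mathbb R^d$. For every $Q$ and $\zeta>0$, there is a denoiser $Q'$ with $\tilde\Delta(Q')\le\tilde\Delta(Q)+2\zeta$ whose chain is uniformly ergodic and has stationary mass at least $1-\zeta$ at a single point.*

*Proof.* (a) We have $\tilde C=CR$ with $R=\sum_kq_k(QC)^k$. Applying a further kernel to $Y$ cannot decrease $E\,\mathrm{Var}(f(X)\mid Y)$ or increase total variation. So the gap and overlap of $(P,\tilde C)$ are at least $\gamma$ and $\alpha$. Moreover, $\pi\tilde CQ=\sum_kq_k\pi T_Q^{k+1}=\pi$. Apply Theorem 1(ii) to $(P,\tilde C)$.

(b) A walk of length $k$, followed by a final reconstruction $X'$, calls the denoiser $k+1$ times. Attach an independent coin of bias $t$ to each call. Choose $t>0$ so small that, with $k\sim(q_k)$, the probability of any head is at most $\zeta/2$.

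Let $A$ be a ball around $x$ with $C_x(A^c)\le\zeta t$. Its radius can be chosen independently of $x$. Take $x$ so far away that the walk driven by $Q$ has a corrupted value in $A$ with probability at most $\zeta/2$. Define
$$Q'_y=\delta_x\ \text{ for }y\in A,\qquad Q'_y=(1-t)Q_y+t\delta_x\ \text{ for }y\notin A.$$

The walks driven by $Q$ and $Q'$ can be coupled to agree with probability at least $1-\zeta$. Now $\tilde\Delta$ is the total variation distance between the laws of $(X,\tilde Y)$ and $(X',\tilde Y)$, where $\tilde Y$ is the last corrupted value. It therefore changes by at most $2\zeta$.

The new chain moves to $x$ with probability at least $t$ from every state, so it is uniformly ergodic. It leaves $x$ with probability at most $\zeta t$. Balancing the stationary flows into and out of $x$ gives $t\,\pi(\{x\}^c)\le\zeta t$. ∎

## 4 Worked Examples

**Gaussian noise.** Let $P=N(0,1)$, $C_x=N(x,1)$ and $\pi_n=\frac12N(0,1)+\frac12N(n,1)$. Let $\rho_n$ be the density of $N(n,2)$ with respect to $M=N(0,2)$. Then
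$$\varepsilon(Q^{\pi_n})\le E\log(1+\rho_n)\le E\sqrt{\rho_n}=e^{-n^2/16}.$$
Also $Q^{\pi_n}_y\to P_y$ in total variation for every $y$. Each chain has a positive transition density and is ergodic, but $\pi_n$ does not converge to $P$. Mapping $\mathbb R$ smoothly onto $(0,1)$ gives an example of finite volume with positive densities. So Theorem 1 and Corollary 1 of Bengio et al. (2013) both need a further hypothesis, whether consistency of the denoiser is read in loss or pointwise. For Gaussian noise and bounded data, confining the model to a compact set supplies one, by our Corollary 1.

**Masking continuous data.** Let $P$ on $\mathbb R^d$ have atomless coordinates, and mask each coordinate independently with probability $p\in(0,1)$. The partly masked versions of a given $x$, including $x$ itself, form an $M$-null set. The fully masked symbol has probability $p^d$ under every $C_x$. Hence $\beta=p^d$ and $\gamma\ge p^d$, so
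$$W(\epsilon)\sim p^{-d}\epsilon$$
for every such $P$. With independent coordinates $\gamma=p$. The spectral gap alone then underestimates the worst-case error by the factor $p^{-(d-1)}$.

**Binary images.** The MNIST experiment of Bengio et al. (2013) has $d=784$, and its noise flips each bit with probability $1/4$. Let $P$ be any law on $\{0,1\}^{784}$. Let $A_x$ be the Hamming ball around $x$ of radius $td$, where $t=\log(3/2)/\log3$. The Bernoulli divergences $\mathrm{KL}(t\|\frac14)$ and $\mathrm{KL}(t\|\frac12)$ both equal $0.03468\ldots$. By Chernoff's bound, $C_x(A_x^c)$ and the uniform measure of $A_x$ are both below $1.6\times10^{-12}$.

The average of $M(A_x)$ over uniform $x$ equals that uniform measure, so some $x$ has $M(A_x)<1.6\times10^{-12}$. Take $a=99$ in (4) and apply Proposition 1(a). This gives a denoiser within $10^{-9}$ nats of the optimal loss whose ergodic chain spends at least 99% of its time on a single image.

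## 5 Conclusion and Future Work

We have shown that accurate denoising guarantees a consistent stationary law exactly when the spectral gap and the escape probability are both positive. The smaller of the two is the exact first-order rate of exchange between excess loss and worst-case generative error. When both are positive, a sufficiently accurate denoiser automatically has an ergodic chain.

Our lower bounds range over all denoisers with a given loss. They describe what the loss can certify, and do not say that a particular optimizer will produce a trap. It remains to find which architectural constraints exclude traps in high dimension, and so recover the dimension-free behavior of Proposition 2(a) for the whole stationary law.
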